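# Low-Rank Latent Bandits by Counting Balls

Claude

*Autonomous unpublished manuscript*

## Abstract

The manuscript *Stochastic Low-Rank Latent Bandits* claims regret $O(dL^{1/4}n^{3/4}\log^{1/4}n)$, for all large $n$, when $d$ of $L$ items are recommended in each of $n$ rounds. We prove this bound with constant 3, for arbitrary user sequences and time-varying rewards. The algorithm is an urn, and the proof computes the expected change of one harmonic number. A change of algorithm is needed: we show that the manuscript's own algorithm has linear regret on an instance that meets its assumptions.

## 1 Introduction

A recommender meets $K$ users in an order it does not control. It has no features for users or items, so it must discover each user's favourite item from feedback. The manuscript of Anonymous (n.d.), which we call the *source*, attacks this problem with two layers of Exp3. Its main result, Theorem 1, is the bound above.

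We use a simpler rule. Each user has an urn of balls labelled by items. We draw a ball and recommend its label. If the user does not click, we replace that ball by a copy of another one. Let $N$ count the replaceable balls that carry the user's best item. Then $N$ falls at a rate proportional to $N$ and rises at a rate proportional to $N+1$. The potential $1+\frac12+\dots+\frac1N$ cancels both factors, and what remains is a regret bound.

The complete proof is Lemma 1 and Section 3.1. Two points about its scope should be clear from the start.

- **We prove the source's bound for a different algorithm.** As a statement about the source's algorithm, with the tuning its analysis calls for, the theorem is false (Section 4).
- **Our "large enough" means $n\ge K^2L\log n$.** The source's theorem names no threshold, but its intermediate claims suggest $L+K^2/L$, up to logarithms and powers of $d$. Section 3.2 reaches that earlier threshold by the same cancellation, provided feedback is exact and each user's best item stays fixed. We do not prove it in general.

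### 1.1 Notation and Learning Setting

We write $[n]=\{1,\dots,n\}$ and $H_N=\sum_{k=1}^N 1/k$, with $H_0=0$. Logarithms are natural.

Users $i_1,\dots,i_n\in[K]$ and reward matrices $R_1,\dots,R_n\in[0,1]^{K\times L}$ are fixed in advance. In round $t$ the learner sees $i_t$ and recommends items $j_{t,1},\dots,j_{t,d}$, with repetitions allowed. It then observes each $R_t(i_t,j_{t,k})$.

Let $j^*(i)$ be an item with the largest total reward over the visits of user $i$. The expected regret is

$$\mathcal R(n)=\mathbb E\sum_{t=1}^n\sum_{k=1}^d\big(R_t(i_t,j^*(i_t))-R_t(i_t,j_{t,k})\big).$$

The source defines $j^*(i)$ but writes $j_t^*(i_t)$ in its regret. No learner can compete with a best item that changes freely from round to round. Indeed, take $K=1$ and $L=d=2$, and let each $R_t$ be $(1,0)$ or $(0,1)$ by a fair coin. Every learner earns 1 per round on average, while that benchmark earns 2. We therefore use $j^*(i)$.

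### 1.2 Related Works

The source's column layer follows the ranked bandits of Radlinski et al. (2008). Its analysis inducts over the $d$ positions and invokes the Exp3 guarantee in both layers. Its hott topics assumption is also used by Kveton et al. (2017) and Baby and Pal (2024), who prove gap-dependent bounds under other protocols.

The shortest earlier route we know to the stated rate is to run one copy of Exp3 (Auer et al., 2002) per user. This gives regret at most $d\sqrt{2KLn\log L}$ (Bubeck and Cesa-Bianchi, 2012, Theorem 4.1), which is below the stated rate for large $n$. So the attainability of the rate is not new, and our contribution is the proof. The Exp3 analysis needs importance-weighted estimates, an exponential potential, a second-order inequality and a variance bound. Ours needs none of these. Zimmert and Marinov (2024) already dispense with importance weights by linearizing a log-barrier update, and our potential can be seen as a discrete log-barrier.

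The urn is built from classical parts. Discarding a ball after a failure is the drop-the-loser rule of Ivanova (2003); see also Zhang et al. (2011). Replacing an individual by a copy of another is the process of Moran (1958). Su et al. (2018) study related population dynamics for stochastic bandits. We know of no earlier adversarial analysis of this urn. Algorithm 2 adapts the idea of Awerbuch et al. (2005), whose users try either a random product or another user's favourite. The additive dependence on $K$ and $L$ comes from their idea.

## 2 Algorithm

Every urn contains $L$ permanent balls, called *seeds*, one labelled by each item. Its other balls are *movable* and start with arbitrary labels.

---

**Algorithm 1.** Each user has a private urn with $M\ge1$ movable balls. For $t=1,\dots,n$:

1. Draw a movable ball uniformly from the urn of $i_t$, and let $j_t$ be its label.
2. Recommend $j_t$ in all $d$ positions.
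3. With probability $R_t(i_t,j_t)$, put the ball back. Otherwise discard it, choose uniformly one of the remaining $M+L-1$ balls (seeds included), and add a movable copy of that ball.

---

The next variant is used only in Section 3.2 and requires $d\ge2$.

---

**Algorithm 2.** All users share one urn, in which user $i$ owns a single movable ball with label $c(i)$. For $t=1,\dots,n$:

1. With probability $1-\gamma$, recommend $c(i_t)$ in all $d$ positions.
2. Otherwise let $z$ be the label of a ball chosen uniformly from all $K+L$. Recommend $z$ once and $c(i_t)$ in the other positions. If $z$ earns strictly more than $c(i_t)$, set $c(i_t)\leftarrow z$.

---

## 3 Analysis

The source works under the following hypothesis.

**Assumption 1 (Hott Topics).** *Each $R_t$ equals $U_tV_t^{\mathsf T}$, where the factors are nonnegative and have $d$ columns. For some set $J^*$ of $d$ items, every row of $V_t$ is a convex combination of zero and the rows indexed by $J^*$, with coefficients that do not depend on $t$.*

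Theorem 1 holds with or without this assumption. Our only tool is the following observation.

**Lemma 1.** *Suppose at least $N+1$ of $W$ balls have label $j$. Choose a ball uniformly, and increase $N$ by one if its label is $j$. Then the expected increase of $H_N$ is at least $1/W$.*

*Proof.* It is at least $\frac{N+1}{W}\cdot\frac1{N+1}$. ∎

**Theorem 1.** *Let $n\ge3$ satisfy $n\ge K^2L\log n$. Put $\gamma=(L\log n/n)^{1/4}$ and $M=\lfloor L/\gamma\rfloor$. Then Algorithm 1 has*

$$\mathcal R(n)\le 3\,d\,L^{1/4}n^{3/4}\log^{1/4}n.$$

We bound the regret of one row and then add up the rows.

### 3.1 Bounding Row Regret

*Proof of Theorem 1.* Fix a user $i$ who visits $n_i$ times. Write $j=j^*(i)$ and $\ell_t(\cdot)=1-R_t(i,\cdot)$. Let $N$ be the number of movable balls labelled $j$ in this user's urn. Consider a visit at time $t$, conditionally on the past.

- *Discarding.* A ball labelled $j$ is discarded with probability $(N/M)\,\ell_t(j)$. When this happens, $H_N$ falls by $1/N$. The expected fall is therefore at most $\ell_t(j)/M$, also when $N=0$.
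- *Copying.* A copy is made with probability $\mathbb E\,\ell_t(j_t)$. Whichever ball was discarded, the seed makes Lemma 1 apply to the updated $N$, with $W=M+L-1$. The expected rise is therefore at least $\mathbb E\,\ell_t(j_t)/(M+L-1)$.

The potential $H_N$ stays in $[0,H_M]$. Summing over the user's visits gives

$$\frac{1}{M+L-1}\,\mathbb E\sum_{t:\,i_t=i}\ell_t(j_t)-\frac1M\sum_{t:\,i_t=i}\ell_t(j)\le H_M .$$

Multiply by $M$ and use $\ell_t\le1$ to obtain

$$\mathbb E\sum_{t:\,i_t=i}\big(\ell_t(j_t)-\ell_t(j)\big)\le \frac{L-1}{M+L-1}\,n_i+MH_M .$$

The fraction is at most $L/(M+1)\le\gamma$. Adding over the $K$ users and the $d$ positions,

$$\mathcal R(n)\le d\,(\gamma n+KMH_M).\tag{1}$$

The hypothesis on $n$ says that $K\gamma^2\le1$. Hence $1\le M\le L/\gamma=\gamma^3n/\log n\le n$, and $H_M\le1+\log n\le2\log n$. So $KMH_M\le2K\gamma^3n\le2\gamma n$, and (1) gives $\mathcal R(n)\le3d\gamma n$. ∎

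**Remark.** The proof also covers noisy feedback $Y\in[0,1]$ with conditional mean $R_t(i_t,j_t)$, such as Bernoulli clicks. Put the ball back with probability $Y$, and all the probabilities above are unchanged. Also, choosing $\gamma=\sqrt{KL\log n/n}$ in (1) gives the stronger bound $3d\sqrt{KLn\log n}$.

### 3.2 Bounding Regret with Shared Columns

Low rank was not needed above, because "for all large $n$" lets the term in $K$ be absorbed. Its use is to make the rate start earlier.

**Theorem 2.** *Let $d\ge2$ and let Assumption 1 hold. Suppose that feedback is exact and that $j^*(i)$ is the unique maximizer of $R_t(i,\cdot)$ for all $i$ and $t$. Then for every $\gamma\in(0,1]$, Algorithm 2 has*

$$\mathcal R(n)\le\gamma n+\frac{d^2(K+L)H_K}{\gamma}.$$

*In particular, if $n\ge d^4L\log n$ and $nL\log n\ge(K+L)^2H_K^2$, then $\gamma=d(L\log n/n)^{1/4}$ gives $\mathcal R(n)\le2dL^{1/4}n^{3/4}\log^{1/4}n$.*

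*Proof.* By Assumption 1, no entry of row $i$ exceeds $\max_{j\in J^*}R_t(i,j)$. Thus $j^*(i)\in J^*$.

Call user $i$ *settled* if $c(i)=j^*(i)$. A settled user stays settled. Let $N_j$ count the settled users with label $j$. Then $\Phi=\sum_{j\in J^*}H_{N_j}$ never decreases and stays in $[0,dH_K]$.

Suppose an unsettled user with best item $j$ arrives. The urn holds at least $N_j+1$ balls labelled $j$, and drawing one of them settles the user. By Lemma 1, $\Phi$ gains at least $\gamma/(K+L)$ in expectation. So the expected number of visits by unsettled users is at most $d(K+L)H_K/\gamma$.

Each such visit costs at most $d$, and a visit by a settled user costs at most $\gamma$ in expectation. This proves the first bound. For the stated $\gamma$, the two conditions on $n$ say that $\gamma\le1$ and that the second term is at most the first. ∎

If $d=1$, Assumption 1 makes one item best for everybody. We can then merge all users and apply Theorem 1 with $K=1$.

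## 4 A Counterexample

For $d=2$, the source's algorithm works as follows. Column bandits $k=1,2$ independently draw items $J_t[k]\sim p_t(k,\cdot)$. Independently of these draws, the user's row bandit decides to recommend $J_t[1]$ twice, $J_t[2]$ twice, or both once. Let $q_t$ be the probability of the last option.

Column scores start at zero and change only under that option. Bandit $k$ then adds $g_k/(p_t(k,J_t[k])\,q_t)$ to its score for $J_t[k]$, where

$$g_1=R_t(i_t,J_t[1]),\qquad g_2=\max\{R_t(i_t,J_t[2])-g_1,\,0\}.$$

The source does not list its Exp3 parameters, so we use only two properties:

- **(a)** Within a column bandit, an item with a smaller score never has a larger probability.
- **(b)** Always $p_t(k,j)\,q_t\ge\beta$, where $\beta=\beta(n)$ satisfies $\beta n\to\infty$.

Exp3 satisfies (a) at every learning rate. With uniform exploration rates $\gamma_c$ for columns and $\gamma$ for rows, we may take $\beta=\gamma_c\gamma/(3L)$. The standard $\gamma_c$ is of order $n^{-1/2}$, and the source's bounds balance at $\gamma$ of order $n^{-1/4}$, up to logarithms. So (b) holds as well.

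**Proposition 1.** *Let $d=2$ and $K,L\ge2$. There are a fixed matrix satisfying Assumption 1 and, for each $n$, a user sequence on which every such algorithm satisfying (a) and (b) has $\mathcal R(n)\ge(1/42-o(1))\,n$.*

*Proof.* User 2 gets reward 1 from item 2, every other user gets reward 1 from item 1, and all remaining rewards are 0. Assumption 1 holds with item factors $(1,0),(0,1),0,\dots,0$. Put $m=\lfloor n/21\rfloor$. Present user 1 for $9m$ rounds, then user 2 for $11m$ rounds, then user 1 until the end.

Let $X_k$ be the score of item 2 minus the score of item 1 in bandit $k$. Let $A_k$ be the running sum of the conditional expected increments of $X_k$. In round $t$, $A_1$ moves by $1$ and $A_2$ moves by $1-p_t(1,i_t)$. Both move down if $i_t=1$ and up if $i_t=2$.

By (b), each increment of $X_k$ has second moment at most $1/\beta$. Apply Doob's maximal inequality to the martingales $X_k-A_k$. With probability at least $1-2n/(\beta m^2)=1-o(1)$,

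$$|X_k-A_k|<m\quad\text{for both }k\text{ and at all times.}\tag{2}$$

Call round $t$ *bad* if, at its start, both bandits score item $i_t$ strictly below the other item of $\{1,2\}$. By (a), both draws then miss item $i_t$ with probability at least $1/4$. So a bad round has conditional expected regret at least $1/2$. No round has negative regret. It therefore suffices to show that (2) forces $m$ bad rounds.

After the first phase, $A_1=-9m$. There are two cases.

- *$A_2\le-2m$ at that time.* Each of the next $m$ rounds starts with $A_1,A_2\le-m$, and hence with $X_1,X_2<0$. These rounds are bad.
- *$A_2>-2m$ at that time.* Each of the next $8m$ rounds starts with $A_1\le-m$, so $X_1<0$ and $p_t(1,2)\le1/2$. Thus $A_2$ gains at least $4m$, and the second phase ends with $A_1=2m$ and $A_2>2m$. The first $m$ rounds of the third phase then start with $A_1,A_2\ge m$, and hence with $X_1,X_2>0$. These rounds are bad. ∎

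One place where the source's argument breaks is its Lemma 3. The hypothesis there compares two sums over all rounds, but the proof applies it to the sums over a subset $T_2$.

## 5 Conclusions and Future Direction

The source's regret bound holds for an urn algorithm, and its proof is one drift computation. The same computation gives additive dependence on $K$ and $L$ when feedback is exact and best items are fixed. We leave open whether a shared urn can keep that dependence under noise or under arbitrary changes in the rewards.

## References

Anonymous (n.d.). Stochastic low-rank latent bandits. Manuscript.

Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. E. (2002). The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1):48–77.

Awerbuch, B., Patt-Shamir, B., Peleg, D., and Tuttle, M. (2005). Improved recommendation systems. In *ACM-SIAM Symposium on Discrete Algorithms*.

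Baby, D. and Pal, S. (2024). Online matrix completion: A collaborative approach with hott items. arXiv:2408.05843.

Bubeck, S. and Cesa-Bianchi, N. (2012). Regret analysis of stochastic and nonstochastic multi-armed bandit problems. *Foundations and Trends in Machine Learning*, 5(1):1–122.

Ivanova, A. (2003). A play-the-winner-type urn design with reduced variability. *Metrika*, 58:1–13.

Kveton, B., Szepesvári, C., Rao, A., Wen, Z., Abbasi-Yadkori, Y., and Muthukrishnan, S. (2017). Stochastic low-rank bandits. arXiv:1712.04644.

Moran, P. A. P. (1958). Random processes in genetics. *Proceedings of the Cambridge Philosophical Society*, 54(1):60–71.

Radlinski, F., Kleinberg, R., and Joachims, T. (2008). Learning diverse rankings with multi-armed bandits. In *International Conference on Machine Learning*.

Su, L., Zubeldia, M., and Lynch, N. (2018). Collaboratively learning the best option, using bounded memory. arXiv:1802.08159.

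Zhang, L.-X., Hu, F., Cheung, S. H., and Chan, W. S. (2011). Immigrated urn models—theoretical properties and applications. *Annals of Statistics*, 39(1):643–671.

Zimmert, J. and Marinov, T. V. (2024). Incentive-compatible bandits: Importance weighting no more. arXiv:2405.06480.
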